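\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\probm}{\mathbb{P}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\PI}{\mathit{PI}}
\newcommand{\runin}[1]{\smallskip\noindent{\em #1}}

\title{An Elementary Proof of the Reachability Bound\\
for Repulsing Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repulsing supermartingales certify that a probabilistic program is unlikely to
reach a given set of configurations. The main theorem of Chatterjee, Novotn\'y,
and \v{Z}ikeli\'c bounds this probability for affine programs with
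nondeterminism. It assumes a linear $\eps$-repulsing supermartingale with
$\eps>0$ that is supported by a pure invariant, has $c$-bounded differences, and
starts at a value $m_0<0$. The original proof uses Azuma's inequality, and a
later argument uses Hoeffding's lemma and a fixed-point theorem.

We prove the theorem, under the same assumptions, from the inequality
$1+x\le e^x$ and one induction on the number of steps. The induction is
classical. Our simplification is the choice of the rate
$\lambda=\eps/(c(c+\eps))$, which reduces the one-step estimate to multiplying
two linear factors. The resulting bound $e^{\lambda m_0}$ is smaller than the
original one, though larger than the best known one. It is always below~$1$, so
it also yields the same authors' theorem on refuting almost-sure termination.
\end{abstract}

\section{Introduction}

\runin{Probabilistic programs and stochastic invariants.}
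An assertion about a probabilistic program may fail on some executions and
still hold with high probability. Chatterjee, Novotn\'y, and
\v{Z}ikeli\'c~\cite{CNZ} call such an assertion, together with a bound on its
probability of failure, a \emph{stochastic invariant}. They use these invariants
to bound termination probabilities from below.

\runin{Repulsing supermartingales.}
The failure bound is certified by a \emph{repulsing supermartingale} (RepSM).
This is a function $\eta$ of the configuration that is non-negative on a set $C$
of bad configurations. Outside $C$, and until termination, it loses at least
$\eps>0$ per step in expectation. Suppose that $\eta$ changes by at most $c$ per
step and starts at $m_0<0$. The main theorem on RepSMs~\cite[Theorem~4]{CNZ}
states that, under every scheduler, $C$ is reached with probability at most
\begin{equation}\label{eq:cnz}
\alpha\cdot\frac{\gamma^{\lceil |m_0|/c\rceil}}{1-\gamma},
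\qquad\text{where}\quad
\alpha=e^{\frac{\eps m_0}{(c+\eps)^2}},\quad
\gamma=e^{-\frac{\eps^2}{2(c+\eps)^2}}.
\end{equation}

\runin{Previous results.}
We know of three routes to this bound or a better one.
\begin{itemize}
\item \emph{Azuma's inequality.} The proof in~\cite{CNZ} builds a stopped
process from $\eta$ and a second process that compensates for the drift. It
applies Azuma's inequality~\cite{Azuma} to each possible hitting time and sums
the estimates.
\item \emph{Hoeffding's lemma and fixed points.} The simplest argument we know
of in program analysis is due to Wang et al.~\cite{Wang}, for programs without
nondeterminism. They characterize the reachability probability as a least fixed
point. They then show by Hoeffding's lemma~\cite{Hoeffding} that an exponential
of $\eta$ is a pre-fixed point.
\item \emph{Gambling theory.} Blackwell~\cite{Blackwell} proved a sharp maximal
inequality for sums of bounded increments with negative drift. It can be derived
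by bounding the exponential function by a chord. To obtain~\eqref{eq:cnz} this
way, one also has to treat $\eps\ge c$ separately and compare a logarithmic rate
with $\alpha$ and $\gamma$.
\end{itemize}

\runin{Our contributions.}
We prove~\eqref{eq:cnz} in the full setting of~\cite{CNZ}, including
nondeterminism. Like Wang et al., we use $e^{\lambda\eta}$ as an upper bound on
the reachability probability. Our observation is that the rate
\begin{equation}\label{eq:lambda}
\lambda=\frac{\eps}{c(c+\eps)}
\end{equation}
removes the analytic work at both ends of the argument.
\begin{enumerate}
\item \emph{One step.} The required estimate follows from $1+x\le e^x$ and one
multiplication (Lemma~\ref{lem:step}). It needs no chord bound, second-order
expansion, or case distinction on $\eps$ and $c$.
\item \emph{The final bound.} The number $e^{\lambda m_0}$ is exactly
$\alpha\gamma^{2|m_0|/c}$, so it compares directly with~\eqref{eq:cnz}
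(Theorem~\ref{thm:main}).
\end{enumerate}
Between these two steps lies a standard induction (Lemma~\ref{lem:induction}).
We invoke no concentration inequality, martingale theorem, or fixed-point
theorem. The contribution is the proof and not the constant: the rates
in~\cite{Wang,Blackwell} are better than~\eqref{eq:lambda}.

\section{Preliminaries}\label{sec:prelim}

We recall the definitions of~\cite{CNZ}. As there, sets of configurations and
schedulers are taken to be measurable, so that the probabilities below are
defined.

\subsection{Semantics of Affine Probabilistic Programs}

\runin{Configurations and steps.}
An \emph{affine probabilistic program} has finitely many locations and finitely
many real variables. A \emph{configuration} $s=(\ell,\mathbf{x})$ consists of a
location and a valuation, and $s_0$ is the initial configuration. In one step,
the program takes a transition that is selected by guards, by a fixed
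distribution, or nondeterministically. The transition may assign to one variable
an affine function of $\mathbf{x}$, a sample from an integrable distribution, or
a nondeterministically chosen element of a set. The possible results are the
\emph{successors} of $s$. A configuration at the terminal location is
\emph{terminal}, and its only successor is itself.

\runin{Histories and schedulers.}
A \emph{history} is a finite sequence $\pi=s_0\cdots s_k$ in which each
configuration after $s_0$ is a successor of the previous one. A
\emph{scheduler} $\sigma$ resolves the nondeterministic choices, possibly at
random and depending on the history. It thereby assigns to each $\pi$ a
distribution $\mu_\pi$ on the successors of $s_k$. The measure $\probm^\sigma$
is the law of the run obtained by starting at $s_0$ and repeatedly drawing the
next configuration from $\mu_\pi$. We write $T^C$ for the first time at which
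the run is in $C$, with $T^C=\infty$ if there is none.

\subsection{Invariants and Repulsing Supermartingales}

\runin{Invariants.}
A \emph{linear predicate map} attaches to each location a Boolean combination of
linear inequalities. It is a \emph{pure invariant} if the last configuration of
every history satisfies it. For a linear predicate map $\PI$, let $\neg\PI$ be
the set of configurations that violate it. A pair $(\PI,p)$ with $p\in[0,1]$ is
a \emph{stochastic invariant} if $\probm^\sigma(T^{\neg\PI}<\infty)\le p$ for
all $\sigma$.

\runin{Pre-expectation.}
Let $\eta(\ell,\mathbf{x})$ be affine in $\mathbf{x}$ for each $\ell$. The
\emph{pre-expectation} $\pre_\eta(s)$ is the value of $\eta$ after one step from
$s$, where probabilistic branches are averaged, a sample is replaced by its
mean, and nondeterministic choices are maximized over.

\begin{definition}[Linear repulsing supermartingale]\label{def:repsm}
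Such a function $\eta$ is a \emph{linear $\eps$-repulsing supermartingale}
($\eps$-LRepSM) for $C$ \emph{supported by} a linear predicate map $I$ if, for
every configuration $s$ satisfying $I$:
\begin{enumerate}
\item $\eta(s)\ge0$ if $s\in C$;
\item $\pre_\eta(s)\le\eta(s)-\eps$ if $s\notin C$ and $s$ is not terminal.
\end{enumerate}
It has \emph{$c$-bounded differences} if $|\eta(s')-\eta(s)|\le c$ for every $s$
satisfying $I$ and every successor $s'$ of $s$.
\end{definition}

\runin{The increment of one step.}
Let $\eta$ be as in Definition~\ref{def:repsm}, with $c$-bounded differences and
with $I$ a pure invariant. Let $\pi$ be a history ending in a non-terminal
$s\notin C$. Draw $s'$ from $\mu_\pi$, write $\E_\pi$ for the corresponding
expectation, and put $D=\eta(s')-\eta(s)$. We have
$\E_\pi[\eta(s')]\le\pre_\eta(s)$, because $\eta$ is affine in a sampled value
and an average over nondeterministic choices is at most their maximum. Since $s$
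satisfies $I$, the definition gives
\begin{equation}\label{eq:increment}
|D|\le c\qquad\text{and}\qquad \E_\pi[D]\le-\eps.
\end{equation}

\section{Proving the Reachability Bound by Induction}\label{sec:proof}

\runin{Intuitive idea.}
We want $e^{\lambda\eta}$ not to grow in expectation, but we only know the
\emph{mean} of the increment $D$. So we bound $e^{\lambda D}$ by an affine
function of $D$ that equals $1$ at $D=-\eps$.

\begin{lemma}\label{lem:step}
Let $\eps,c>0$ and $\lambda=\eps/(c(c+\eps))$. Then
$e^{\lambda d}\le 1+\lambda(d+\eps)$ whenever $|d|\le c$.
\end{lemma}
\begin{proof}
Since $d(d+\eps)\le c(c+\eps)=\eps/\lambda$, we have
\[
(1-\lambda d)\bigl(1+\lambda(d+\eps)\bigr)
=1+\lambda\bigl(\eps-\lambda d(d+\eps)\bigr)\ge1.
\]
Since $\lambda c<1$, we also have $0<1-\lambda d\le e^{-\lambda d}$. Hence
$e^{\lambda d}\le 1/(1-\lambda d)\le1+\lambda(d+\eps)$.
\end{proof}

We now apply this estimate one step at a time.

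\begin{lemma}\label{lem:induction}
Let $\eps,c>0$ and $\lambda=\eps/(c(c+\eps))$. Let $\eta$ be an $\eps$-LRepSM for
$C$ that has $c$-bounded differences and is supported by a pure invariant. Then
$\probm^\sigma(T^C<\infty)\le e^{\lambda\eta(s_0)}$ for every scheduler $\sigma$.
\end{lemma}
\begin{proof}
For a history $\pi$ ending in $s$, let $r_n(\pi)$ be the probability that the
run continuing $\pi$ under $\sigma$ is in $C$ now or within the next $n$ steps.
We show by induction on $n$ that $r_n(\pi)\le e^{\lambda\eta(s)}$ for all $\pi$.

If $s\in C$, then $\eta(s)\ge0$ and the bound is at least $1$. If $s\notin C$
and either $n=0$ or $s$ is terminal, then $r_n(\pi)=0$. Otherwise, the induction
hypothesis, Lemma~\ref{lem:step}, and~\eqref{eq:increment} give
\[
r_n(\pi)=\E_\pi\bigl[r_{n-1}(\pi s')\bigr]
\le e^{\lambda\eta(s)}\,\E_\pi\bigl[e^{\lambda D}\bigr]
\le e^{\lambda\eta(s)}\bigl(1+\lambda(\E_\pi[D]+\eps)\bigr)
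\le e^{\lambda\eta(s)}.
\]
Thus $\probm^\sigma(T^C\le n)=r_n(s_0)\le e^{\lambda\eta(s_0)}$, and we let
$n\to\infty$.
\end{proof}

The main theorem of~\cite{CNZ} follows by rewriting the exponent.

\begin{theorem}\label{thm:main}
Let $C$ be a set of configurations of an affine probabilistic program, and let
$\eps,c>0$. Let $\eta$ be an $\eps$-LRepSM for $C$ that has $c$-bounded
differences, is supported by a pure invariant, and satisfies $m_0=\eta(s_0)<0$.
Then, with $\alpha$ and $\gamma$ as in~\eqref{eq:cnz}, every scheduler $\sigma$
satisfies
\[
\probm^\sigma(T^C<\infty)\;\le\;e^{\frac{\eps m_0}{c(c+\eps)}}
\;<\;\alpha\cdot\frac{\gamma^{\lceil|m_0|/c\rceil}}{1-\gamma}.
\]
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:induction}. For the second, note that
$\lambda=\frac{\eps}{(c+\eps)^2}+\frac{\eps^2}{c(c+\eps)^2}$ and that
$1>\gamma\ge1-\frac{\eps^2}{2(c+\eps)^2}>\frac12$. Therefore
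\[
e^{\lambda m_0}=\alpha\,\gamma^{2|m_0|/c}
\le\alpha\cdot\frac{\gamma^{\lceil|m_0|/c\rceil}}{\gamma}
<\alpha\cdot\frac{\gamma^{\lceil|m_0|/c\rceil}}{1-\gamma}.\qedhere
\]
\end{proof}

\begin{example}[Illustration of Theorem~\ref{thm:main}]
We revisit the program of~\cite[Example~5]{CNZ}:
\[
x:=10;\ \textbf{while } x\ge0 \textbf{ do if prob}(0.5)\textbf{ then } x:=x+1
\textbf{ else } x:=x-2 \textbf{ fi od}.
\]
Let $C$ consist of the configurations at the loop head with $x>500$. Let $\eta$
be $7x-3499$ at the loop head and $7x-3500$ at the branching and terminal
locations. The increment is $-1$ from the loop head. From the branching location
it is $8$ or $-13$, with equal probability. So the theorem applies with the
trivial invariant, $\eps=1$, $c=13$, and $m_0=-3429$. The bound~\eqref{eq:cnz} is
about $5.1\cdot10^{-6}$, while $e^{-3429/182}$ is about $6.6\cdot10^{-9}$.
\end{example}

\section{Consequences and Variants}

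\subsection{Stochastic Invariants and Refuting Almost-Sure Termination}

Taking $C=\neg\PI$ gives~\cite[Corollary~1]{CNZ} with a smaller threshold.

\begin{corollary}
Let $\PI$ be a linear predicate map. If the assumptions of
Theorem~\ref{thm:main} hold for $C=\neg\PI$, then $(\PI,e^{\lambda m_0})$ is a
stochastic invariant.
\end{corollary}

The quantity~\eqref{eq:cnz} can exceed $1$. For this reason,
\cite[Theorem~6]{CNZ} refutes almost-sure reachability by a further argument,
which uses ranking supermartingales and the optional stopping theorem. Since
$e^{\lambda m_0}<1$, that argument is no longer needed.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
$\sup_\sigma\probm^\sigma(T^C<\infty)<1$. In particular, if $C$ is the set of
terminal configurations, then no scheduler makes the program terminate almost
surely.
\end{corollary}

\subsection{Other One-Step Estimates}\label{sec:variants}

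Nothing in this subsection is needed for Theorem~\ref{thm:main}. The induction
in Lemma~\ref{lem:induction} uses the increments only through the inequality
$\E_\pi[e^{\lambda D}]\le1$. Any $\lambda>0$ for which this holds at all
histories ending in a non-terminal $s\notin C$ gives the bound
$e^{\lambda\eta(s_0)}$.

\runin{Blackwell's constant.}
Assume~\eqref{eq:increment} with $\eps<c$, and take
$\lambda=\frac1c\ln\frac{c+\eps}{c-\eps}$. The functions $e^{\lambda d}$ and
$1+\frac{2\eps}{c^2-\eps^2}(d+\eps)$ agree at $d=\pm c$. By convexity, the first
is at most the second on $[-c,c]$, so $\E_\pi[e^{\lambda D}]\le1$. For $m_0<0$
this recovers the bound $\bigl(\frac{c-\eps}{c+\eps}\bigr)^{|m_0|/c}$
of~\cite{Blackwell}.

\runin{Increments unbounded from below.}
A chord requires both ends of an interval, whereas
$e^{\lambda d}\le1/(1-\lambda d)$ requires only $\lambda d<1$. Replace the
condition $|D|\le c$ in~\eqref{eq:increment} by $D\le c$ and $\E_\pi[D^2]\le v$,
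for a constant $v>0$. Take $\lambda=\eps/(v+c\eps)$, so that
$1-\lambda c=\lambda v/\eps>0$. Then
\[
\E_\pi\bigl[e^{\lambda D}\bigr]
\le\E_\pi\Bigl[1+\lambda D+\frac{\lambda^2D^2}{1-\lambda D}\Bigr]
\le1-\lambda\eps+\frac{\lambda^2v}{1-\lambda c}=1.
\]
This is an estimate of the familiar Bernstein type (compare~\cite{Freedman}).
For $v=c^2$ it returns the rate~\eqref{eq:lambda}.

\section{Related Work}

\runin{Probabilistic programs.}
The definitions and the bound~\eqref{eq:cnz} are from~\cite{CNZ}. Takisaka et
al.~\cite{Takisaka} show, in the presence of nondeterminism, that a non-negative
supermartingale that is at least $1$ on $C$ bounds the probability of reaching
$C$. Our induction is the finite-horizon form of this principle, applied to
$e^{\lambda\eta}$.

The closest work is that of Wang et al.~\cite{Wang}, to whom the passage from a
RepSM to its exponential is due in this setting. For increments in an interval
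of length $\Delta$ they obtain the rate $8\eps/\Delta^2$, and their bound is
used in later work such as~\cite{Henzinger}. For $\Delta=2c$ this rate is larger
than ours by the factor $2(1+\eps/c)$. It relies on Hoeffding's lemma, whose
usual proof is a chord bound followed by a second-order estimate of a
logarithm. Lemma~\ref{lem:step} avoids both steps.

\runin{Random walks and gambling.}
Exponential bounds for processes with negative drift go back to Lundberg and
Cram\'er. Kingman~\cite{Kingman} and Hajek~\cite{Hajek} developed the method, and
Lengler and Steger~\cite{LS} give self-contained proofs of related drift
theorems. Bounding the probability of reaching a goal by induction on the
horizon is standard in gambling theory~\cite{Blackwell,DS}. The inequality
$e^x\le1/(1-x)$ for $x<1$ is also standard. We claim none of these ideas.

The probabilistic content of the main theorem of~\cite{CNZ} is already contained
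in Blackwell's inequality, and its derivation in Section~\ref{sec:variants} is
also short. Our gain over that derivation is smaller than our gain over the
proofs in~\cite{CNZ,Wang}. It consists in dispensing with the chord, the
restriction $\eps<c$, and the estimate of the logarithmic rate.

\section{Conclusion and Future Work}

The reachability bound for linear repulsing supermartingales with $\eps>0$ and
bounded differences follows from $1+x\le e^x$ and induction on the number of
steps. The same argument refutes almost-sure termination under these
assumptions. It gives nothing for $\eps=0$, the case used in~\cite{CNZ} to refute
finite expected termination time. A natural next step is to formalize the proof
in a proof assistant, where it should need little beyond the construction of
$\probm^\sigma$.

\begin{thebibliography}{99}

\bibitem{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
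\emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem{Blackwell}
D.~Blackwell. On optimal systems.
\emph{Ann. Math. Statist.}, 25(2):394--397, 1954.

\bibitem{CNZ}
K.~Chatterjee, P.~Novotn\'y, and \DJ.~\v{Z}ikeli\'c. Stochastic invariants for
probabilistic termination. In \emph{POPL}, 2017. Numbering follows
arXiv:1611.01063.

\bibitem{DS}
L.~E. Dubins and L.~J. Savage. \emph{How to Gamble If You Must: Inequalities for
Stochastic Processes}. McGraw-Hill, 1965.

\bibitem{Freedman}
D.~A. Freedman. On tail probabilities for martingales.
\emph{Ann. Probab.}, 3(1):100--118, 1975.

\bibitem{Hajek}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Adv. Appl. Probab.}, 14(3):502--525, 1982.

\bibitem{Henzinger}
T.~A. Henzinger, K.~Mallik, P.~Sadeghi, and \DJ.~\v{Z}ikeli\'c. Supermartingale
certificates for quantitative omega-regular verification and control.
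arXiv:2505.18833, 2025.

\bibitem{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Kingman}
J.~F.~C. Kingman. A martingale inequality in the theory of queues.
\emph{Proc. Cambridge Philos. Soc.}, 60:359--361, 1964.

\bibitem{LS}
J.~Lengler and A.~Steger. Drift analysis and evolutionary algorithms revisited.
arXiv:1608.03226, 2016.

\bibitem{Takisaka}
T.~Takisaka, Y.~Oyabu, N.~Urabe, and I.~Hasuo. Ranking and repulsing
supermartingales for reachability in probabilistic programs. In \emph{ATVA},
2018. arXiv:1805.10749.

\bibitem{Wang}
J.~Wang, Y.~Sun, H.~Fu, K.~Chatterjee, and A.~K. Goharshady. Quantitative
analysis of assertion violations in probabilistic programs. In \emph{PLDI},
2021. arXiv:2011.14617.

\end{thebibliography}

\end{document}
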